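# Proper Learning of Read-Once Formulas with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long it takes to learn a read-once formula when some membership queries are answered "I don't know" and the learner's hypotheses must themselves be read-once. In the limited membership query model of Sloan and Turán, with $n$ variables and $\ell$ such answers, the time needed is $\mathrm{poly}(n)\cdot\ell^{\Theta(\log\log\ell)}$. The upper bound is unconditional, and the lower bound assumes the Exponential Time Hypothesis.

Our algorithms make polynomially many queries, and for monotone formulas membership queries alone suffice. They rest on a structure theorem for pairs of read-once functions that differ on few instances. It implies that a truth table with $\ell$ missing entries has at most $\ell^{O(\log\log\ell)}$ read-once completions, whatever the number of variables. This bound is tight.

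## 1 Introduction

Read-once formulas are among the basic classes that can be learned with queries. Angluin, Hellerstein and Karpinski [2] learn them in polynomial time from membership and equivalence queries, and from membership queries alone if they are monotone. Their algorithms are *proper*: every hypothesis is a formula of the class being learned.

Sloan and Turán [10] introduced the *limited membership query* model, in which an adversary picks instances on which the teacher says "I don't know." (See also [3].) They showed that monotone monomials and monotone $k$-term DNF can still be learned from membership queries alone, at a cost polynomial in the number $\ell$ of "Don't knows." Most of their work on $k$-term DNF goes into keeping the output down to $k$ terms. Their general method for other classes also preserves the form of the hypotheses, but costs a factor of $2^\ell$.

Angluin [1] treated read-once DNF even when the teacher may lie. Later, Bisht, Bshouty and Khoury [5] showed that for every class closed under restrictions, polynomial-time learnability from membership and equivalence queries survives both omissions and lies. Their hypotheses, however, are pieced together from different concepts on different subcubes, and in general lie outside the class.

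In this paper we ask what it costs to stay inside the class. A teacher who cannot classify a few instances would presumably still like to be given one simple formula that explains all the others. For read-once formulas we show that finding one takes time $\mathrm{poly}(n)\cdot\ell^{O(\log\log\ell)}$, and that under the Exponential Time Hypothesis (ETH) the exponent cannot be made $o(\log\log\ell)$. Thus in time polynomial in $n$ a proper learner can tolerate $n^{\Theta(1/\log\log n)}$ "Don't knows," whereas an improper learner can tolerate any polynomial number.

The closest earlier result comes from circuit minimization. Ilango [8] proved that, under ETH, one cannot decide in time $N^{o(\log\log N)}$ whether a partial truth table of length $N=2^n$ has a monotone read-once completion. Our lower bound for read-once formulas is a short deduction from his theorem, and we add a reduction that works already for read-once DNF. Our main contribution is the upper bound, which replaces the length of the table by the number of missing entries. As far as we know, the best previous bound for proper learning that was polynomial in $n$ was exponential in $\ell$.

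Section 2 contains definitions. In Section 3 we prove the structure theorem and count completions. Section 4 gives the learning algorithms, first from limited membership queries alone and then with equivalence queries. The lower bounds are in Section 5.

## 2 Definitions

We identify a Boolean function $f$ over a set $V$ of variables with its set of positive instances in $\{0,1\}^V$, and write $|f|$ for the size of that set. A function over $V$ need not depend on all of $V$. We say that $f$ is *within $d$* of $g$ if $|f\oplus g|\le d$. Logarithms are to base 2, and in an expression such as $\ell^{O(\log\log\ell)}$ we read $\ell$ as $\max(\ell,4)$.

The learning model is that of [10]. For a target $f$ on $n$ variables, a *limited membership query* LMQ$(y)$ returns $\perp$ if $y$ is in a set fixed by the adversary, and $f(y)$ otherwise. The learner remembers all answers. The number of distinct instances on which it receives $\perp$ is denoted by $\ell$, and is not known in advance. A function is *consistent* with the oracle if it agrees with it wherever the oracle's value is not $\perp$.

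In the *standard* model any consistent hypothesis counts as correct, and counterexamples to equivalence queries are never $\perp$ instances. In the *strict* model only the target is correct, and any misclassified instance may be a counterexample. Learning without equivalence queries always refers to the standard model. A learner is *proper* if its output and all its equivalence queries are formulas of the target class. Our learners are deterministic.

A *read-once formula* is a constant, a literal, or a tree of alternating AND and OR gates of fan-in at least 2 whose leaves are literals of distinct variables. It is *monotone* if no variable is negated. We write $\mathrm{var}(f)$ for the set of variables occurring in $f$. The *neutral* value of an AND gate is 1 and its *controlling* value is 0. For an OR gate the two are exchanged. We use the following standard facts (see [2, 6]).

* Read-once functions are closed under negation, restriction, and conjunction or disjunction on disjoint sets of variables.
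* A read-once function depends on every variable in its formula, and this formula is unique up to the order of the inputs of each gate. In particular, the function is a disjunction of two nonconstant functions on disjoint variables if and only if its root is an OR gate.
* By uniqueness, equivalence of read-once formulas can be tested in polynomial time. If two are inequivalent, an instance on which they differ can be found by fixing variables one at a time.

An *orientation* of $f$ is an instance $\alpha$ satisfying every literal in $f$. Changing a coordinate of any instance to its value in $\alpha$ never decreases $f$. For $x\in\mathrm{var}(f)$, the value of $x$ in $\alpha$ is the *sign* of $x$.

Finally, AHK denotes the algorithm of [2] that identifies a monotone read-once formula in polynomial time from $O(n^2)$ ordinary membership queries. We clock it so that, on any sequence of answers, it stops within these bounds and outputs some monotone read-once formula.

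## 3 A key property of read-once formulas: few completions

In this section we determine how two read-once functions can be close without being equal. One way is to attach a nearly constant subformula at different places. For example,
$$x_1\wedge(x_2\vee y_1\cdots y_m)\qquad\text{and}\qquad x_2\wedge(x_1\vee y_1\cdots y_m)$$
are both within 1 of $x_1x_2$. A second way is to exchange two rarely used tests. If $s=x_1\cdots x_m$ and $\psi=y_1\vee\cdots\vee y_m$, then
$$s\vee(z\wedge\psi)\qquad\text{and}\qquad(s\vee z)\wedge\psi$$
differ only on the two instances of $s\wedge\neg\psi$.

In both examples we get from one function to the other by cutting off at most one gate and then changing the values on a small set that is itself read-once. We will show that this is always possible.

### 3.1 Small sets and prunings

A nonempty read-once function $p$ is a conjunction, on disjoint variables, of zero or more literals and formulas with OR roots. Call a variable *free* in $p$ if it is not the variable of one of these literals.

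**Lemma 1**
1. *A nonempty read-once function $p$ has at most $2\log|p|$ free variables, and it has two positive instances that differ exactly on the free variables.*
2. *A set of $M$ instances has at most $M^{O(\log\log M)}$ read-once subsets.*

**Proof** Each variable that does not occur in $p$ contributes a factor 2 to $|p|$. A conjunct $q_1\vee q_2$ with $m$ variables contributes at least $2^{m/2}$, since we may satisfy the part with fewer variables and set the rest arbitrarily. This gives the bound. If $u$ satisfies $q_1$ and $w$ satisfies $q_2$, then $(u,\bar w)$ and $(\bar u,w)$ are complementary assignments satisfying $q_1\vee q_2$. Combining these over all such conjuncts, with opposite values for the absent variables, gives the two instances.

For part 2, a nonempty read-once subset is determined by two such instances and by its restriction to the subcube they span. That restriction is a read-once function of $r\le2\log M$ variables. There are $(r+2)^{O(r+1)}$ such functions, as one sees by writing formulas in prefix notation. □

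For a gate $v$ of a read-once formula $g$, let $g_v$ be the result of replacing $v$ by its controlling value. The *prunings* of $g$ are the functions $g_v$, together with $g$, 0 and 1.

Consider the path from the root to $v$, including $v$. The inputs of its gates that are not themselves on the path are the *side formulas* of $v$. The functions $g$ and $g_v$ differ exactly when every side formula has the neutral value of the gate it enters. Hence $g\oplus g_v$ is read-once. Since gates alternate, each side formula that is not a literal contributes a conjunct with an OR root. Lemma 1 therefore gives:

$(*)$ *If $|g\oplus g_v|\le M$, then the side formulas of $v$ that are not literals contain at most $2\log M$ variables in all.*

**Lemma 2** *Let $g$ be read-once over $V$, and let $M\ge1$.*
1. *At most $2\log M+4$ prunings of $g$ are within $M$ of $g$.*
2. *Suppose that $\beta$ depends on at most $m$ variables and is within $M$ of $g$, and that $|V|>m+3\log M+1$. Then $\beta=g$, or $\beta=g_v$ for some gate $v$.*

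**Proof** Among the gates $v$ with $|g\oplus g_v|\le M$, if there are any, take one of least depth. All the others lie in its side formulas. A formula has fewer gates than variables, so part 1 follows from $(*)$.

For part 2, let $B$ be the set of variables on which $\beta$ depends. A nonzero function of at most $m+2\log M$ variables has more than $2M$ positive instances over $V$. So if $\mathrm{var}(g)\subseteq B$, then $g=\beta$.

Otherwise take a leaf of least depth whose variable $x$ is not in $B$. Every edge of the cube in direction $x$ along which $g$ changes has an endpoint in $g\oplus\beta$, so there are at most $M$ such edges. As $2^{|V|-1}>M$, the formula $g$ is not a literal. Let $v$ be the parent of the leaf. The number of these edges equals $|g\oplus g_v|$, so $|g\oplus g_v|\le M$.

The function $g_v$ depends only on the side formulas that enter proper ancestors of $v$. Those that are literals have their variables in $B$, by the choice of $x$. By $(*)$, then, $g_v\oplus\beta$ depends on at most $m+2\log M$ variables. It has at most $2M$ positive instances, so it is zero. □

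### 3.2 Close pairs of formulas

Throughout this subsection $d\ge1$ and $k=\log(2d)$. We first compare a disjunction with a conjunction. The argument is an error-tolerant version of the comparison of overlapping decompositions that goes back to Ashenhurst [4].

**Lemma 3** *Let $V=U\cup W=X\cup Y$ be two partitions. Let $f=s\vee\varphi$ and $g=t\wedge\psi$, where $s,\varphi,t,\psi$ are nonconstant read-once functions over $U,W,X,Y$, respectively. Suppose $|f\oplus g|\le d$ and $2^{|W\cap Y|}>3d$. Then*
1. *over $W$, the function $\varphi$ is within $d$ of a function of at most $\log d$ variables;*
2. *either $f\oplus g$ is read-once, or some function of at most $2\log d$ variables is within $2d^2$ of both $f$ and $g$.*

**Proof** Put $A=U\cap X$, $B=W\cap X$, $C=U\cap Y$ and $E=W\cap Y$. Writing $a,b,c,e$ for assignments to these sets, we have
$$f=s(a,c)\vee\varphi(b,e),\qquad g=t(a,b)\wedge\psi(c,e).$$
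If $s(a,c)=1$ and $t(a,b)=0$, then $f\ne g$ for all $2^{|E|}>d$ values of $e$. Hence $s(a,c)\le t(a,b)$ for all $a,b,c$.

Let $a^+$ be the $A$-part of an orientation of $s$, and $a^-$ the $A$-part of an orientation of $\neg t$. Put $\gamma(c)=s(a^+,c)$ and $\beta(b)=t(a^-,b)$. There are $c_0$ and $b_0$ with $\gamma(c_0)=1$ and $\beta(b_0)=0$. Since $s\le t$, we get $t(a^+,\cdot)\equiv1$ and $s(a^-,\cdot)\equiv0$. Therefore
$$\begin{aligned}f(a^+,b,c,e)&=\gamma(c)\vee\varphi(b,e),&\qquad g(a^+,b,c,e)&=\psi(c,e),\\ f(a^-,b,c,e)&=\varphi(b,e),&g(a^-,b,c,e)&=\beta(b)\wedge\psi(c,e).\end{aligned}$$
If $f$ and $g$ agree at both points $(a^\pm,b_0,c,e)$, then $\varphi(b_0,e)=0$ and $\psi(c,e)=\gamma(c)$. So $\psi$ is within $d$ of $\gamma$ over $Y$. Similarly, agreement at both points $(a^\pm,b,c_0,e)$ gives $\psi(c_0,e)=1$ and $\varphi(b,e)=\beta(b)$. So $\varphi$ is within $d$ of $\beta$ over $W$.

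As $2^{|E|}>3d$, for each $(a,b,c)$ there is an $e$ at which $f=g$, $\varphi=\beta$ and $\psi=\gamma$ all hold. Thus
$$s\vee\beta=t\wedge\gamma$$
identically. This read-once function cannot have both an OR root and an AND root, so $\beta\equiv0$ or $\gamma\equiv1$.

Suppose $\gamma\equiv1$. Then $t=s\vee\beta$, and $s(a,c)=t(a,b_0)$ depends only on $a$. It follows that
$$f\oplus g=(s\wedge\neg\psi)\ \vee\ \bigl(\neg s\wedge(\varphi\oplus(\beta\wedge\psi))\bigr).$$
The first part shows that $2^{|B|}\,|\neg\psi|\le d$, where $|\neg\psi|\ge1$ is counted over $Y$. So $|B|\le\log d$, which proves part 1. If the second part is empty, then $f\oplus g=s\wedge\neg\psi$ is read-once. Otherwise every $a$ occurs in some instance of $f\oplus g$, and so $2^{|A|}\le d$. Then $t$ depends on at most $2\log d$ variables, and $|g\oplus t|\le2^{|A|+|B|}|\neg\psi|\le d^2$. This proves part 2.

Suppose instead that $\beta\equiv0$. Then part 1 is immediate. Part 2 follows by applying the previous case to the pair $(\neg g,\neg f)$, for which $\neg\beta$ plays the role of $\gamma$. □

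Say that $f$ and $g$ *share an input* if their roots are gates of the same type and some formula is an input of both roots.

**Lemma 4** *Let $f$ and $g$ be read-once over $V$, with $|f\oplus g|\le d$ and $|V|\ge8k$. If they do not share an input, then either $f\oplus g$ is read-once, or some function of at most $5k$ variables is within $4d^3$ of both.*

**Proof** If $f$ or $g$ is a constant or a literal, it is the required function. If the roots have different types, split each root into two parts and extend the splits to partitions of $V$. One of the four intersections has at least $2k$ variables, and $2^{2k}>3d$, so Lemma 3 applies. If both roots are AND gates, negate both functions. We may thus assume
$$f=s_1\vee s_2\vee\cdots,\qquad g=t_1\vee t_2\vee\cdots,$$
where the $s_i$ and $t_j$ are the inputs of the roots.

Let $w_i$ be the number of assignments to $V\setminus\mathrm{var}(s_i)$ that falsify all inputs other than $s_i$. Call $s_i$ *heavy* if $w_i\le d$ and *light* otherwise. Classify the $t_j$ in the same way.

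If $s_i$ is light, then one of these $w_i$ assignments defines a subcube that misses $f\oplus g$, so it restricts $g$ to $s_i$. Since $s_i$ does not have an OR root, exactly one $t_j$ remains nonconstant, and $\mathrm{var}(s_i)\subseteq\mathrm{var}(t_j)$. If $t_j$ were light too, the symmetric argument would give $\mathrm{var}(t_j)=\mathrm{var}(s_i)$. The restriction would then leave $t_j$ untouched, and $t_j=s_i$ would be a shared input. So the variables of each light input of either formula lie in a heavy input of the other.

If $f$ has two heavy inputs $s_i$ and $s_j$, then $|\neg f|\le w_iw_j\le d^2$, and the constant 1 is the required function. The same holds for $g$. Otherwise each formula has a light input, and hence each has exactly one heavy input. Write
$$f=s\vee f_1,\qquad g=t\vee g_1,$$
where $f_1$ and $g_1$ are the heavy inputs. Put $U=\mathrm{var}(s)\subseteq\mathrm{var}(g_1)$ and $X=\mathrm{var}(t)\subseteq\mathrm{var}(f_1)$. These sets are disjoint. By heaviness, $s$ has at most $d$ zeros over $U$, and $t$ has at most $d$ zeros over $X$.

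We claim that $|X|\le2k$. This is clear if $f_1$ is a literal. Otherwise $f_1=p\wedge q$, with $p$ and $q$ nonconstant on disjoint variables and with at most half of $X$ in $p$. Fix all variables outside $X\setminus\mathrm{var}(p)$ so that $s=p=0$. This leaves at least $2^{|X|/2}$ instances, all negative for $f$. At most $d$ of them have $t=0$. Those with $t=1$ lie in $f\oplus g$, so there are at most $d$ of these as well. Hence $2^{|X|/2}\le2d$, proving the claim. Symmetrically, $|U|\le2k$.

If $f_1$ is a literal, then $f$ itself is the required function, so let $f_1=p\wedge q$ again. The set $Z=V\setminus(U\cup X)$ has at least $4k$ variables. Fix a zero of $s$, and let $\varphi$ be the resulting restriction of $g_1$, a function over $Z$. Over $X\cup Z$, the functions $t\vee\varphi$ and $p\wedge q$ are within $d$ of each other.

There is a function $\beta$ of at most $\log d$ variables that is within $d$ of $\varphi$ over $Z$. This is trivial if $\varphi$ is constant. Otherwise partition $X\cup Z$ into two sets containing $\mathrm{var}(p)$ and $\mathrm{var}(q)$, respectively. One of them contains at least $2k$ variables of $Z$, so part 1 of Lemma 3 applies.

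Since $t$ has at most $d$ zeros, $f_1$ is within $d+d^2$ of $t\vee\beta$ over $X\cup Z$. Since $s$ has at most $d$ zeros, $f$ is within $2d^3$ of $s\vee t\vee\beta$. This function depends on at most $5k$ variables and is within $3d^3$ of $g$. □

**Theorem 1** *If $f$ and $g$ are read-once and $|f\oplus g|\le d$, then $g$ has a pruning $h$ such that $|g\oplus h|\le(2d)^{15}$ and $f\oplus h$ is read-once.*

**Proof** Assume $f\ne g$. As long as the two formulas share an input, remove it from both, suppressing a root that is left with only one input. We end with $f=\Gamma[f']$ and $g=\Gamma[g']$, where
$$\Gamma[z]=s_1\circ_1(s_2\circ_2(\cdots(s_r\circ_r z)\cdots)),\qquad\circ_i\in\{\wedge,\vee\},$$
and $f'$ and $g'$ share no input. Regard $f'$ and $g'$ as functions over the set $V'$ of variables that occur in no $s_i$.

Let $P$, over the other variables, be the read-once function saying that each $s_i$ has the neutral value of $\circ_i$. For all $p$ and $q$ over $V'$,
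$$\Gamma[p]\oplus\Gamma[q]=P\wedge(p\oplus q).\tag{1}$$
In particular $|P|\le d$ and $|f'\oplus g'|\le d$. Every gate arising from $g$ in this process is a gate of $g$, possibly with some inputs removed. Replacing it by its controlling value has the same effect on $g$ as replacing the original gate.

Suppose $|V'|\le14k$. Let $c$ be the controlling value of $\circ_r$, or 0 if $r=0$. Then $h=\Gamma[c]$ is a pruning of $g$. By (1), $f\oplus h$ is read-once and $|g\oplus h|\le d\,2^{14k}\le(2d)^{15}$.

Suppose $|V'|>14k$, and apply Lemma 4 to $f'$ and $g'$. If $f'\oplus g'$ is read-once, take $h=g$. Otherwise some $\beta$ depending on at most $5k$ variables is within $M=4d^3$ of both. As $\log M=3k-1$, part 2 of Lemma 2 applies to both $f'$ and $g'$. For $f'$ it shows that $f'\oplus\beta$ is read-once. For $g'$ it shows that $h=\Gamma[\beta]$ is a pruning of $g$. By (1), $f\oplus h$ is read-once and $|g\oplus h|\le4d^4$. □

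**Theorem 2** *A family of read-once functions that agree outside a set of $\ell$ instances has at most $\ell^{O(\log\log\ell)}$ members, regardless of $n$. For $16\le\ell\le2^n$ there is such a family with $\ell^{\Omega(\log\log\ell)}$ members.*

**Proof** Let $L$ be the set, fix a member $g$, and put $M=(2\ell)^{15}$. By Theorem 1, every member has the form $h\oplus p$, where $h$ is a pruning of $g$ within $M$ of $g$, and $p$ is a read-once subset of $L\cup(g\oplus h)$. Lemma 2 leaves $O(\log\ell)$ choices for $h$. For each of them, Lemma 1 leaves $\ell^{O(\log\log\ell)}$ choices for $p$.

For the second statement, let $r=\lfloor(\log\ell)/2\rfloor$. As $\rho$ ranges over the permutations of $\{1,\dots,r\}$, the $r!$ formulas
$$x_1y_{\rho(1)}\vee\cdots\vee x_ry_{\rho(r)}\vee z_1\vee\cdots\vee z_{n-2r}$$
agree outside a subcube of size $2^{2r}\le\ell$. □

## 4 Results for read-once formulas

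### 4.1 Monotone read-once formulas from membership alone

Algorithm LIST, given in Figure 1, finds all monotone read-once formulas consistent with the oracle. It separates the "Don't knows" by splitting the cube, an idea we take from Bisht, Bshouty and Khoury [5]. It then reassembles the pieces, keeping only those combinations that are read-once. Theorem 2 guarantees that few combinations survive at each stage.

```
LIST(Q)      /* Q a subcube */

1. Run AHK twice on Q, answering its queries by LMQ.
   Let z be the first instance with LMQ ⊥ met in this call.
   Give z the value 0 in one run and 1 in the other.
   Let h0 and h1 be the respective outputs.

2. if no ⊥ was met then return {h0}
   if h0 and h1 agree on Q − {z} then return {h0, h1}
   Query an instance of Q − {z} on which they differ, and
   return the set containing the one that agrees with the answer.

   If Step 1 or 2 meets a second instance z' with LMQ ⊥,
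   abandon that step and go to Step 3.

3. Split Q into Q0 and Q1 by a variable on which z and z' differ.
   F ← ∅
   for each pair (g0, g1) in LIST(Q0) × LIST(Q1)
       Simulate AHK on the function equal to g0 on Q0 and g1 on Q1.
       if its output restricts to g0 and g1 then add it to F
   return F
```

*Figure 1: Algorithm LIST for monotone read-once formulas.*

We analyze LIST for an arbitrary oracle, because in the next subsection we will run it with guessed signs that may be wrong.

**Lemma 5** *For any oracle with values in $\{0,1,\perp\}$, the following hold.*
1. LIST$(Q)$ *contains every monotone read-once function that is consistent with the oracle on $Q$.*
2. *The members of* LIST$(Q)$ *agree on all instances of $Q$ that did not receive $\perp$.*
3. *The call makes $O(n^2(\ell+1))$ queries and takes time $\mathrm{poly}(n)\cdot\ell^{O(\log\log\ell)}$.*

**Proof** We prove parts 1 and 2 by induction on the dimension of $Q$. Let $g$ be a consistent monotone read-once function. If the call ends in Step 2, then one of the runs saw only values of $g$ and so output $g$. The extra query cannot eliminate it. If the call reaches Step 3, then the two restrictions of $g$ are in the two lists, and the simulation for that pair outputs $g$.

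Part 2 is clear for Step 2. It holds for Step 3 because the restrictions of each member belong to the two lists.

If the call splits, then the leaves of its recursion tree are disjoint subcubes, each containing an instance that received $\perp$. So there are at most $2\ell+1$ calls in all, and each makes $O(n^2)$ queries of its own. Step 2 takes polynomial time, since $Q\setminus\{z\}$ is a union of at most $n$ subcubes. By part 2 and Theorem 2, every list has at most $\ell^{O(\log\log\ell)}$ members. Step 3 spends polynomial time, and no queries, on each pair. □

**Theorem 3** *Monotone read-once formulas are properly learnable from $O(n^2(\ell+1))$ limited membership queries in time $\mathrm{poly}(n)\cdot\ell^{O(\log\log\ell)}$.*

**Proof** Output any member of LIST$(\{0,1\}^n)$. By Lemma 5 the target is a member, and all members agree with it except on $\perp$ instances. □

### 4.2 Read-once formulas from membership and equivalence

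Without monotonicity we must also find the signs of the variables. In [2] a new sign is found by walking from a positive instance to a negative one until the value changes. In our model every such walk may be blocked by "Don't knows." When this happens, however, one of the two ends is confined to a small region, and that region reveals a short list of candidates for all the remaining signs at once.

Let $R$ be a set of variables whose signs are known, and let $J$ be the set of the other variables. A *slice* is a subcube obtained by fixing the variables of $R$.

**Lemma 6** *There is an algorithm* SPREAD$(y,y')$ *that takes two instances of a slice, runs in time $\mathrm{poly}(n,\ell)$, and returns either the sign of a variable in $J$ or a set of $O(n\ell+1)$ candidate orientations. In the second case, if $f(y)\ne f(y')$, then one of the candidates is an orientation of the target $f$.*

*Apart from queries along certain paths, a call makes $O(n^2(\ell+1))$ queries. Each of these paths has length $O(n^2(\ell+1))$ and yields either a sign or a new $\perp$.*

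**Proof** Let $S$ be the slice. For $b\in\{0,1\}$, let $G_b$ be the set of instances reachable from $y$ or $y'$ by a path in $S$ all of whose instances have LMQ $b$ or $\perp$. After querying $y$ and $y'$, we explore $G_0$ and $G_1$ by two graph searches. In each step, both searches expand one instance by querying its neighbors in $S$.

If the search of $G_1$ finishes, we return the $J$-parts of its instances, each completed by the known signs on $R$. If the search of $G_0$ finishes, we do the same with the complements of the $J$-parts. To see that this is correct, suppose $f(y)\ne f(y')$ and let $\alpha$ be an orientation of $f$. Start at the positive one of $y$ and $y'$, and change its $J$-coordinates one by one to those of $\alpha$. All instances on this path are positive, so $G_1$ contains an instance with $J$-part $\alpha_J$. Similarly, $G_0$ contains an instance whose $J$-part is the complement of $\alpha_J$.

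After each step we also do the following. Let $L$ be the current set of instances that have received $\perp$. While $S\setminus L$ contains a path from an instance answered 0 to an instance answered 1, we query all of such a path. Either $L$ grows, or we find two neighbors with answers 0 and 1, and return the sign that they reveal.

To find the paths, write $S\setminus L$ as a disjoint union of at most $n|L|+1$ subcubes, by splitting $S$ until each piece misses $L$ or is a single instance. A search in the adjacency graph of these subcubes finds a path, if there is one, that uses at most $n+1$ instances from each subcube.

It remains to bound the number of steps. Suppose that $j$ steps have been made and that there is no path of the above kind. Let $T_b$ be the union of the components of $S\setminus L$ that contain an instance answered $b$. Then $T_0$ and $T_1$ are disjoint, so $|T_b|\le|S|/2$ for some $b$. By the edge-isoperimetric inequality for the cube [7], at least $|T_b|$ edges of $S$ leave $T_b$. They all end in $L$, so $|T_b|\le n|L|$. The $j$ expanded instances of $G_b$ lie in $T_b\cup L$, and hence $j\le(n+1)\ell$. The stated bounds follow. □

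The learner is given in Figure 2. There $Q_R$ is the subcube in which all variables outside $R$ are 0, and $y'$ is $y$ with those variables set to 0. Running LIST *with given signs* means running it after negating the variables whose sign is 0.

```
TRY(F)
    while F is not empty
        Make an equivalence query with some h in F.
        if the answer is "correct" then halt and output h
        Delete from F all formulas that misclassify the counterexample.

LEARN()
        R ← ∅
round:  TRY(LIST(Q_R) with the known signs)
        for each counterexample y received in that call of TRY
            Run SPREAD(y, y').
            if it returns a sign then add its variable to R; goto round
        for each candidate α returned in this round
            TRY(LIST({0,1}^n) with signs α)
```

*Figure 2: Algorithm for read-once formulas with equivalence and limited membership queries.*

**Theorem 4** *In both the standard and the strict model, read-once formulas are properly learnable from $O(n^3(\ell+1)^3)$ limited membership queries and $O(n(\ell+1)^3)$ equivalence queries, in time $\mathrm{poly}(n)\cdot\ell^{O(\log\log\ell)}$.*

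**Proof** By Lemma 5, the members of any list given to TRY disagree on at most $\ell$ instances of the subcube on which the list was computed. A counterexample either empties the list or makes the survivors agree on one more of these instances. So each call of TRY makes at most $\ell+1$ queries.

The first list of a round contains the restriction $y\mapsto f(y')$ of the target. If TRY does not halt, then this function is deleted, so $f(y)\ne f(y')$ for one of the counterexamples $y$. By Lemma 6, either $R$ grows or some candidate $\alpha$ is an orientation of $f$. The list computed with that $\alpha$ contains $f$, which is never deleted. So the algorithm halts with a correct hypothesis.

There are at most $n+1$ rounds, each with at most $\ell+1$ calls of SPREAD, and at most $n+\ell$ paths are queried in all. Candidates are tried only in the last round, and there are $O(n(\ell+1)^2)$ of them. The bounds now follow from Lemmas 5 and 6. □

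**Remark:** For monotone targets in the strict model, one call of TRY on the output of LIST suffices. All these results also hold for read-once DNF and monotone read-once DNF. We simply discard the formulas that are not DNFs before making an equivalence query or choosing an output. This is safe because a restriction of a read-once DNF is a read-once DNF.

## 5 Lower bounds

We now show that the running time in Section 4 has the right form. We use two known consequences of ETH, the hypothesis that 3SAT on $m$ variables requires time $2^{\Omega(m)}$. A *table* is a map $\tau:\{0,1\}^r\to\{0,1,\perp\}$, written out in full, and $N=2^r$ is its length.

**(A)** (Ilango [8].) Under ETH, no algorithm decides in time $N^{o(\log\log N)}$ whether a table is consistent with a monotone read-once formula.

**(B)** (Lokshtanov, Marx and Saurabh [9, Theorem 2.11].) Let $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,2m\}$. We are given a graph whose edges join pairs $(i,j)\in I_1^2$ to pairs $(i',j')\in I_2^2$. Under ETH, no algorithm decides in time $2^{o(m\log m)}$ whether there is a permutation $\rho$ preserving $I_1$ and $I_2$ such that the pairs $(i,\rho(i))$ form an independent set.

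Ilango derives (A) from (B) by encoding permutations in formulas of depth three. The same idea works in depth two.

**Lemma 7** *Statement* (A) *also holds for monotone read-once DNF.*

**Proof** Take an instance of (B) with $m\ge2$. Use variables $X=\{x_1,\dots,x_{2m}\}$ and $Y=\{y_1,\dots,y_{2m}\}$, and identify an instance with its set of true variables. The table has value 0 on $X$ and on $Y$. It has value 1 on

* $\{x_i\}\cup\{y_j:j\in I_b\}$, for each $b\in\{1,2\}$ and $i\in I_b$, and
* $\{x_i,x_{i'}\}\cup(Y\setminus\{y_j,y_{j'}\})$, for each edge joining $(i,j)$ to $(i',j')$.

All other entries are $\perp$. If $\rho$ is a solution, then $\bigvee_i x_iy_{\rho(i)}$ is consistent with the table.

Conversely, consider a consistent monotone read-once DNF. For $i\in I_b$, it has a term contained in $\{x_i\}\cup\{y_j:j\in I_b\}$. This term is contained in neither $X$ nor $Y$, so it contains $x_i$ and at least one $y_j$. The $2m$ terms so obtained are distinct, and hence disjoint. They therefore have the form $x_iy_{\rho(i)}$ for a permutation $\rho$ preserving $I_1$ and $I_2$, and there are no other terms. If an edge joined $(i,\rho(i))$ to $(i',\rho(i'))$, its positive instance would satisfy no term. So $\rho$ is a solution.

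Since $N=2^{4m}$, we have $N^{o(\log\log N)}=2^{o(m\log m)}$. □

In the rest of this section, $\mathcal C$ is any of four classes: read-once formulas or read-once DNF, monotone or not. As usual, time bounds are nondecreasing and time-constructible.

**Theorem 5** *Under ETH, $\mathcal C$ is not properly learnable from limited membership and equivalence queries in time $\mathrm{poly}(n)\cdot\ell^{o(\log\log\ell)}$, in either the standard or the strict model.*

**Proof** We use such a learner to decide whether a table $\tau$ is consistent with a monotone member of $\mathcal C$.

First set to 0 every entry that lies below a 0 entry, rejecting if this would overwrite a 1. This does not change the set of consistent monotone functions. Now suppose that some $h\in\mathcal C$ is consistent with $\tau$. Let $x^0$ be $x$ with the variables negated in $h$ set to 0, and put $h'(x)=h(x^0)$. Then $h'$ is a monotone member of $\mathcal C$. It is consistent as well, since $h'\ge h$, and since $\tau(x)=0$ implies $\tau(x^0)=0$.

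Run the learner with $n=r$, answering its limited membership queries from $\tau$. Whenever it proposes a formula, compare the formula with $\tau$. If it is a consistent member of $\mathcal C$, accept. If it is an inconsistent equivalence query, return an entry that it gets wrong. Reject in all other cases, and also when the time bound for $\ell=N$ is exceeded.

Acceptance is correct by the observation about $h'$. If $\tau$ is consistent with a monotone $f\in\mathcal C$, then until we accept, the simulation is a legal run for target $f$ in either model, with $\ell\le N$. So we do accept. The total time is $N^{o(\log\log N)}$, contradicting (A) or Lemma 7. □

**Corollary 6** *Suppose that the oracle has at most $\ell(n)$ instances with value $\perp$, where $\ell(n)$ is computable in time $\mathrm{poly}(n)$. If $\ell(n)=n^{O(1/\log\log n)}$, then $\mathcal C$ is properly learnable from limited membership and equivalence queries in time $\mathrm{poly}(n)$. If $\ell(n)=n^{\omega(1/\log\log n)}$, then under ETH it is not.*

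**Proof** The first statement follows from Section 4. For the second, take a table $\tau$ on $r$ variables, prepared as in the last proof. Let $n\ge r$ be least with $\ell(n)\ge2^r$. Then $\log n/\log\log n=o(r)$, so $n=2^{o(r\log r)}$.

Add variables $z_1,\dots,z_{n-r}$, and let the oracle answer $\tau(x)$ when $z=0$ and 1 otherwise. It has at most $2^r$ values $\perp$. If $f$ is consistent with $\tau$, then $f\vee z_1\vee\cdots\vee z_{n-r}$ is consistent with this oracle. Conversely, setting $z=0$ in a formula consistent with the oracle gives one consistent with $\tau$.

To check a hypothesis, or find a counterexample to it, compare its restriction to $z=0$ with $\tau$, and compare each restriction to $z_i=1$ with the constant 1. The simulation of Theorem 5 then runs in time $\mathrm{poly}(n,N)=N^{o(\log\log N)}$. □

**Remark:** Answering 0 in place of $\perp$ turns these simulations into runs with a teacher who lies on at most $N$ instances. So the lower bounds also hold for the malicious membership queries of [3].

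## 6 Open problems

We do not know whether lies cost a proper learner more than omissions do. Theorem 1 still describes the read-once functions near a given one, but Theorem 2 no longer applies, because the learner cannot see where the faults are.

For monotone formulas, Sloan and Turán [10] show that $O(n^c)$ "Don't knows" can force $\Omega(n^{c+1})$ queries for every fixed $c$, already for monomials. This leaves a factor of $n$ between their bound and Theorem 3. Do $O(n^2+n\ell)$ queries suffice?

Finally, it would be interesting to find the best constant in the exponent of Theorem 2, and to know whether the theorem extends to read-once formulas over other finite bases.
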